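# Optimal Quantum Regret in Ergodic Average-Reward Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far regret can be reduced in ergodic average-reward Markov Decision Processes (MDPs) when each visit to a state-action pair grants one call to its quantum transition oracle. For $S$ states, $A$ actions and worst-case hitting time $\tau$, Ganguly, Xu and Aggarwal give a bound of $\tilde{\mathcal O}(\tau S^5A^4)$. We prove that the minimax regret over long horizons $T$ is
$$\Theta\big(\tau\sqrt S\,A\log T\big).$$
If the optimal bias has span at most $H\le\tau$, the rate is $\Theta(A\sqrt{SH\min\{\tau,SH\}}\log T)$. When the stationary distributions of different policies agree up to a constant factor, we prove that the minimax regret is $\tilde\Theta(\tau\sqrt SA)$ at every horizon exceeding a constant multiple of $\tau\sqrt SA$.

## 1 Introduction

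A quantum computer can estimate a mean with quadratically fewer experiments than a classical one. In Reinforcement Learning (RL), this advantage can turn square-root regret into polylogarithmic regret. Ganguly et al. (2025) brought it to average-reward MDPs with Q-UCRL, whose stated regret is $\tilde{\mathcal O}(\tau S^5A^4)$. Here $\tau$, which they denote $T_{\texttt{mix}}$, bounds the expected time to reach any state under any policy. Once the horizon enters only through logarithms, the size of the guarantee is decided by the polynomial in front of them.

Quantum bandits suggest an answer. Rejecting an arm with standard deviation $\sigma$ costs about $\sigma\log T$. In an MDP the relevant random variable is the bias of the next state, whose range can be of order $\tau$. Charging this much to each state-action pair gives $\tau SA\log T$.

That estimate is too large by a factor $\sqrt S$. Every policy visits every state with frequency at least $1/\tau$, so the states share one variance budget. Their standard deviations can sum to only $\mathcal O(\tau\sqrt S)$.

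The difficulty in using this fact is that the bias is unknown. A quantum mean estimate concerns one function fixed in advance and cannot be recomputed when that function changes. Estimating whole transition rows avoids the problem but costs further powers of $S$.

Put $W=A\sqrt{SH\min\{\tau,SH\}}$, where $H$ bounds the bias span. One may always take $H=\tau$, and then $W=\tau\sqrt SA$. Our contributions are as follows.

1. Every agent has worst-case regret $\Omega(W\log(T/W))$ once $T/W$ exceeds a constant (Theorem 3).
2. A guess-and-check algorithm has regret $\mathcal O(W\log T)$ plus a polynomial independent of $T$ (Theorem 1). This settles the long-horizon minimax regret up to an absolute constant.
3. A second algorithm has regret $\tilde{\mathcal O}(\tau\sqrt SA)$ at all horizons when distribution mismatch is bounded, as it is in our hard instances (Theorem 2). It uses a coarse empirical transition matrix as a preconditioner and corrects the residuals by quantum estimation.

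To our knowledge, these are the first matching regret bounds for quantum RL under the hitting-time assumption.

## 2 Related Work and Preliminaries

**Infinite Horizon Reinforcement Learning:** Classical minimax regret grows as $\sqrt T$ (Jaksch et al., 2010), and our hard instance uses a slowly exited bad state as theirs does. Talebi and Maillard (2018) bound regret in ergodic MDPs through the variance of the bias. Our variance budget is a stationary form of the total-variance argument of Azar et al. (2013). We also use action elimination (Even-Dar et al., 2006), policy improvement under bounded mismatch (Kakade and Langford, 2002), and one bandit per state (as in Wei et al., 2020).

**Quantum Mean Estimation:** We need only one quantum subroutine.

**Lemma 1** (Kothari and O'Donnell, 2023, Theorem 1.1, with median amplification). *Let $U|0\rangle=\sum_x\sqrt{p(x)}|x\rangle$, and let a known function $f$ have unknown standard deviation $\sigma$ under $p$. For $n\ge1$ and $\delta\le1/2$, a procedure $\texttt{QMean}(f,n,\delta)$ makes $\mathcal O(n\log(1/\delta))$ controlled calls to $U^{\pm1}$ and, with probability at least $1-\delta$, estimates $\mathbb E_pf$ within $\sigma/n$.*

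We call an estimate *accurate* if it meets this bound.

**Quantum Reinforcement Learning:** Logarithmic regret is known for bandits (Wan et al., 2023) and episodic MDPs (Zhong et al., 2024). Wang et al. (2021) combine quantum estimation with the variance reduction of Sidford et al. (2018) under a generative model. Our practice of estimating only increments of the value function comes from this line. Ambainis et al. (2025) study average reward with regret-free simulator phases, which our agent does not have.

The closest lower bounds concern $K$-armed bandits: $\Omega(K\log(1+T/K))$ by Liu et al. (2026) and $\Omega(K\sigma\log T)$ by Hu et al. (2026). Both apply the polynomial method (Beals et al., 2001) to one arm and an interval of alternatives. We borrow that step. Their results do not address states or hitting times.

## 3 Problem Formulation

The MDP has $S$ states, $A$ actions, known rewards $r(s,a)\in[0,1]$ and unknown transition rows $P_{s,a}$. For a function $f$ on states, $P_{s,a}f$ and $\sigma_{s,a}(f)$ denote its mean and standard deviation at the next state, and $\mathrm{sp}(f)=\max f-\min f$. A *policy* is stationary and deterministic. The letter $C$ denotes a sufficiently large absolute constant, and $\tilde{\mathcal O}$ hides logarithms of all parameters.

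**Quantum transition oracle:** Each pair has a fixed unitary with
$$U_{s,a}|0\rangle=\sum_{s'}\sqrt{P_{s,a}(s')}\,|s'\rangle .$$
In round $t$ the agent plays $a_t$, observes $s_{t+1}\sim P_{s_t,a_t}$ and earns one *credit* for $(s_t,a_t)$. A credit for $(s,a)$ buys one controlled call to $U_{s,a}^{\pm1}$ at any later time. Other computation and quantum memory are unrestricted. Our upper bounds hold for every choice of the unitaries.

Ganguly et al. describe their feedback as a quantum state. However, at the end of each epoch Q-UCRL runs an estimator that spends one application of the unitary or its inverse per visit. Credits formalize this use.

**Assumption 1.** Under every policy and from every state, the expected time until the next visit to any given state is at most $\tau$.

This is their hitting-time assumption with return times included, which changes $\tau$ by at most one. It implies $\tau\ge S$.

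**RL regret formulation:** A policy $\pi$ has transition matrix $P^\pi$, reward vector $r^\pi$, stationary distribution $\mu^\pi$ and gain $g^\pi=\mu^\pi r^\pi$. For a number $g$ and a function $f$, define
$$\Delta_{g,f}(s,a)=g+f(s)-r(s,a)-P_{s,a}f .$$
The optimal gain $g^*$ and bias $h^*$ give gaps $\Delta=\Delta_{g^*,h^*}$ with $\min_a\Delta(s,a)=0$ (Puterman, 1994). Telescoping yields
$$\mathcal R_T:=Tg^*-\mathbb E\sum_{t<T}r(s_t,a_t)=\mathbb E\sum_{t<T}\Delta(s_t,a_t)+\mathbb E[h^*(s_T)-h^*(s_0)].\tag{1}$$

**Assumption 2.** The agent knows $T\ge2$, $\tau$, and a number $H\in[1,\tau]$ with $\mathrm{sp}(h^*)\le H$.

By Lemma 2(a) below, $H=\tau$ is always valid. Finally, the MDP has *mismatch at most $\kappa$* if $\mu^\pi\le\kappa\mu^{\pi'}$ for all policies $\pi,\pi'$.

## 4 Algorithmic Framework

**Estimation with unknown variance:** Let $\mathrm{sp}(f)\le D$ and $0<\eta\le D$. The procedure $\texttt{Test}(f,D,\eta)$ estimates $P_{s,a}f$ by repeating the following for $n=1,2,4,\dots$

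- Compute $\hat m=\texttt{QMean}(f,n,\delta)$, clipped to $[\min f,\max f]$.
- Compute $\hat q=\texttt{QMean}((f-\hat m)^2,n,\delta)$, clipped to $[0,D^2]$.
- Return $\hat m$ if $(\sqrt{\hat q}+D/n)/n\le\eta$.

**Long horizons:** Our first algorithm learns transition rows at a confidence level independent of $T$ and uses them to guess the bias. It pays for high confidence only when checking scalar Bellman inequalities. A completed check is reused while the guess stays close to the one checked.

**Algorithm 1 (Guess and Check).** Set $M=4(SA\tau)^2$ and $\delta=T^{-2}$. Initially all pairs are active. In epoch $k=0,1,\dots$, put $\epsilon_k=2^{-k}H$ and proceed as follows.

1. **Guess.** Estimate every active row within $\zeta_k=\epsilon_k/(4M\tau H)$ in $\ell_1$, with total failure probability at most $1/M$. Choose $g_k\in[0,1]$ and $f_k$ of span at most $H$ to minimize $\max_s|\min_{a\text{ active}}\hat\Delta_k(s,a)|$, where $\hat\Delta_k$ is $\Delta_{g_k,f_k}$ computed with the estimated rows. Let $\pi_k$ attain the inner minima.
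2. **Recall.** For each active pair set
$$\ell_k(s,a)=\max_{j<k}\{\ell_j(s,a)-|g_k-g_j|-\mathrm{sp}(f_k-f_j)\},\qquad\max\emptyset=-\infty .$$
3. **Check.** For each active pair with $a=\pi_k(s)$ or $\ell_k<\hat\Delta_k/2$, run $\texttt{Test}(f_k,H,\eta)$ with $\eta=\max\{\epsilon_k,\hat\Delta_k(s,a)/8\}$. Store the resulting interval for $\Delta_{g_k,f_k}(s,a)$, of length $2\eta$, as $[\ell_k,u_k]$.
4. **Eliminate.** If $\ell_k\ge-4\epsilon_k$ on all active pairs and $u_k(s,\pi_k(s))\le4\epsilon_k$ for all $s$, deactivate the pairs with $\ell_k>12\tau\epsilon_k$.

To earn a credit for $(s,a)$, follow a policy of active actions until reaching $s$, then play $a$. In Step 3 this policy is $\pi_k$.

**All horizons:** Our second algorithm never learns rows accurately. Let $\mathbf e_s$ be the indicator of state $s$, and fix a state $z$.

**Algorithm 2 ($\texttt{Evaluate}(\pi,\eta)$).** Play $\pi$ throughout. Put $L=\log(2S\tau/(\eta\delta))$, $t=C\tau(\sqrt S/\eta+L)$ and $K=\lceil\log_2(16\tau/\eta)\rceil$.

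1. Play $\lceil C\tau L\rceil$ rounds, and let $\hat\mu(s)$ be eight times the observed frequency of $s$. Set $N_s=\lceil t\hat\mu(s)\rceil$ and $\phi_0=r^\pi$.
2. For $k=0,\dots,K-1$, form an empirical matrix $\hat P$ from $N_s$ fresh transitions out of each state $s$. Solve $(I-\hat P+\mathbf 1\mathbf e_z^\top)v_k=\phi_k$. Using the oracle of $(s,\pi(s))$, set
$$\phi_{k+1}(s)=\texttt{QMean}(v_k,N_s,e^{-CL})-(\hat Pv_k)(s).$$
3. Return $f=\sum_{k<K}v_k$.

We pad or truncate the run to the fixed length in Lemma 6. If it does not complete, or if $\mathrm{sp}(f)>2\tau$, it returns $0$.

**Algorithm 3 (Policy Iteration).** Set $\delta=(2\tau T)^{-2}$ and start from any policy $\pi$. In stage $j=0,1,\dots$, put $\epsilon=(1-\frac1{2\kappa})^j$.

1. Compute $f=\texttt{Evaluate}(\pi,\epsilon/(8\kappa^2))$.
2. For $\lceil C\kappa^{5/2}\tau\sqrt SA\log(S/\delta)/\epsilon\rceil$ rounds, run a fresh elimination procedure at each state, advancing it whenever that state is visited. At level $l=0,1,\dots$, it applies $\texttt{Test}(f,2\tau,\alpha_l)$ to each surviving action, where $\alpha_l=2^{1-l}\tau$. It then drops the actions whose estimate of $r(s,a)+P_{s,a}f$ is more than $2\alpha_l$ below the largest.
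3. Replace each $\pi(s)$ by a surviving action.

## 5 Theoretical Results

We begin with the consequences of Assumption 1. Write $\underline\mu(s)=\min_\pi\mu^\pi(s)$.

**Lemma 2.** *The following hold for every policy $\pi$ and every agent.*

*(a) $\mu^\pi(s)\ge1/\tau$. If $f\ge P^\pi f-c$ for a constant $c\ge0$, then $\mathrm{sp}(f)\le c\tau$.*

*(b) $\sum_s\mu^\pi(s)\sigma^2_{s,\pi(s)}(f)\le\mathrm{sp}(f)\,\mu^\pi|P^\pi f-f|=2\,\mathrm{sp}(f)\,\mu^\pi(P^\pi f-f)_+$.*

*(c) For a function $\phi\ge0$, we have $\mathbb E\sum_{i<t}\phi(s_i)\le(t+\tau)\max_\pi\mu^\pi\phi$.*

*(d) In $t\ge4\tau$ rounds, state $s$ is visited at least $t\underline\mu(s)/8$ times, except with probability at most $2e^{-t/(4\tau)}$.*

*(e) Let each set $\mathcal A(s)$ contain all actions with $\Delta(s,a)=0$. If $|\min_{a\in\mathcal A(s)}\Delta_{g,f}(s,a)|\le\eta$ for all $s$, then $|g-g^*|+\mathrm{sp}(f-h^*)\le3\tau\eta$.*

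*Proof.* See Appendix A. ∎

The next lemma is the source of the square root.

**Lemma 3.** *We have $\Sigma:=\sum_{s,a}\big(\sigma_{s,a}(h^*)+\sqrt{H\Delta(s,a)}\big)\le3W$.*

*Proof.* Every policy satisfies $P^\pi h^*-h^*\le1$ and $\mu^\pi\Delta(\cdot,\pi)=g^*-g^\pi\le1$. Take the policy that maximizes $\sigma_{s,a}(h^*)$ at each state, and then the one that maximizes $\Delta(s,a)$. Lemma 2(a,b) gives
$$\sum_s\max_a\sigma^2_{s,a}(h^*)\le2\tau H,\qquad\sum_s\max_a\Delta(s,a)\le\tau .$$
Cauchy–Schwarz yields $\Sigma\le3A\sqrt{SH\tau}$. The termwise bounds $\sigma_{s,a}(h^*)\le H/2$ and $\Delta\le2H$ yield $\Sigma\le2SAH$. ∎

**Lemma 4.** *Until one of its estimates is inaccurate, $\texttt{Test}(f,D,\eta)$ requests*
$$\mathcal O\big((\sigma_{s,a}(f)/\eta+\sqrt{D/\eta})\log(1/\delta)\big)$$
*credits, and any output it gives is within $\eta$ of $P_{s,a}f$.*

*Proof.* See Appendix B. ∎

For a fixed policy, abbreviate $P=P^\pi$, $\mu=\mu^\pi$ and $\sigma_s=\sigma_{s,\pi(s)}$. Define
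$$\Lambda=I-P+\mathbf 1\mathbf e_z^\top,\qquad\|v\|=\max\Big\{\mathrm{sp}(v),\ \big(\tau\textstyle\sum_s\mu(s)\sigma_s^2(v)\big)^{1/2}\Big\}.$$
In this seminorm, an empirical chain is a useful preconditioner well before its rows are accurate.

**Lemma 5.** *Let $\delta\le1/2$ and $t\ge C\tau(\sqrt S+\log(S/\delta))$. Form $\hat P$ from fixed numbers $N_s\ge t\mu(s)$ of independent samples of each row, and let $\hat\Lambda=I-\hat P+\mathbf 1\mathbf e_z^\top$. For any fixed $\phi$, with probability at least $1-\delta$, the matrix $\hat\Lambda$ is invertible and*
$$\|\hat\Lambda^{-1}\phi-\Lambda^{-1}\phi\|\le\tfrac14\|\Lambda^{-1}\phi\| .$$

*Proof.* See Appendix C. ∎

**Lemma 6.** *For $\eta\le1$, $\texttt{Evaluate}(\pi,\eta)$ takes $\tilde{\mathcal O}(\tau\sqrt S/\eta)$ rounds. With probability at least $1-\delta$, its output satisfies $\mu^\pi|r^\pi+P^\pi f-f-g^\pi|\le\eta$.*

*Proof.* See Appendix D. ∎

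We can now state the regret bounds.

**Theorem 1.** *Algorithm 1 satisfies $\mathcal R_T=\mathcal O\big(W\log T+(SA\tau)^7\big)$.*

*Proof.* See Appendix E. ∎

**Theorem 2.** *If the mismatch is at most a known $\kappa$, Algorithm 3 satisfies $\mathcal R_T=\tilde{\mathcal O}(\kappa^{7/2}\tau\sqrt SA)$ for every $T$.*

*Proof.* See Appendix F. ∎

**Theorem 3.** *Let $S\ge3$, $A\ge2$, $\tau\ge36S$, $36\le H\le\tau$ and $T\ge CW$. For every agent there are an MDP and oracles satisfying Assumptions 1 and 2, with mismatch at most $34$, on which*
$$\mathcal R_T=\Omega\big(W\log(T/W)\big).$$

*Proof.* See Appendix G. ∎

**Corollary 1.** *In the parameter range of Theorem 3, the minimax regret is $\Theta(W\log T)$ whenever $\log T\ge(SA\tau)^7$. Under Assumption 1 alone, this is $\Theta(\tau\sqrt SA\log T)$. Under Assumption 1 and a fixed mismatch bound $\kappa\ge34$, the minimax regret is $\tilde\Theta(\tau\sqrt SA)$ for all $T\ge C\tau\sqrt SA$.*

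**Remark 1.** The additive term in Theorem 1 is large, so that theorem does not improve on the bound stated for Q-UCRL at every horizon. Theorem 2 has no such term but depends on $\kappa$. We make no claims about computation time.

## 6 Conclusions

Under the hitting-time assumption, the optimal coefficient of $\log T$ in quantum regret has order $\tau\sqrt SA$. With a span bound $H$, the coefficient grows as $A\sqrt{SH\tau}$ until $\tau=SH$ and then stays at $SAH$. It remains open whether regret $\tilde{\mathcal O}(\tau\sqrt SA)$ is attainable at all horizons without a mismatch bound.

## Appendix A: Proof of Lemma 2

(a) The expected return time to $s$ is $1/\mu^\pi(s)$, which gives the first claim. The process $f(s_t)-ct$ is a supermartingale under $\pi$. Starting it at $x$ and stopping at $y$ gives $f(x)\ge f(y)-c\tau$.

(b) Shift $f$ so that $|f|\le\mathrm{sp}(f)/2$. By stationarity, the left side equals $\mu^\pi[(f-P^\pi f)(f+P^\pi f)]$. The final equality holds because $\mu^\pi(P^\pi f-f)=0$.

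(c) Let $g=\max_\pi\mu^\pi\phi$ and $h$ solve the optimality equation with reward $\phi$. Then $\phi(s)\le g+h(s)-P_{s,a}h$ for all pairs. Part (a) gives $\mathrm{sp}(h)\le g\tau$. Sum along the trajectory.

(d) On a fixed instance, a quantum agent is a randomized history-dependent strategy. Among such strategies, an expected hitting time is maximized by a policy, since every policy reaches the target (Bertsekas and Tsitsiklis, 1991). Thus the wait $Y$ for the next visit to $s$ has conditional mean at most $\tau$ after any history, and at most $1/\underline\mu(s)$ when the current state is $s$.

Let $\lambda=1/(2\tau)$, and let $J$ be the supremum of $\mathbb Ee^{\lambda Y}$ over histories and strategies. The inequality $e^{\lambda Y}-1\le\lambda\sum_{j<Y}e^{\lambda(Y-j)}$ gives $\mathbb Ee^{\lambda Y}\le1+\lambda J\,\mathbb EY$. Applying this first to truncations of $Y$ shows $J\le2$. Hence $\mathbb Ee^{\lambda Y}\le1+\mathbb EY/\tau$.

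Put $m=\lfloor t\underline\mu(s)/4\rfloor\ge t\underline\mu(s)/8$. The sum $Z$ of the first $m$ waits satisfies $\mathbb Ee^{\lambda Z}\le2e^{t/(4\tau)}$. Therefore $\mathbb P(Z\ge t)\le2e^{-t/(4\tau)}$.

(e) Every policy satisfies $\mu^\pi\Delta_{g,f}(\cdot,\pi)=g-g^\pi$. Applying this to an optimal policy and to a policy $\pi$ attaining the minima gives $|g-g^*|\le\eta$. For the latter policy and $v=h^*-f$,
$$v-P^\pi v=\Delta(\cdot,\pi)-\Delta_{g,f}(\cdot,\pi)+g-g^*\ge-2\eta .$$
Now apply (a). ∎

## Appendix B: Proof of Lemma 4

Write $\sigma=\sigma_{s,a}(f)$ and $q=P_{s,a}(f-\hat m)^2$. Accuracy of $\hat m$ gives $\sigma\le\sqrt q\le2\sigma$. The function $(f-\hat m)^2$ has standard deviation at most $D\sqrt q$, so accuracy of $\hat q$ gives $|\sqrt{\hat q}-\sqrt q|\le D/n$. Consequently
$$\sigma/n\le(\sqrt{\hat q}+D/n)/n\le2\sigma/n+2D/n^2 .$$
The left inequality proves correctness. The right one forces termination by $n=\mathcal O(\sigma/\eta+\sqrt{D/\eta})$, and the costs sum geometrically. ∎

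## Appendix C: Proof of Lemma 5

If $\Lambda v=\phi$, multiplying by $\mu$ gives $v(z)=\mu\phi$, so $v-Pv=\phi-\mu\phi$. Irreducibility then shows that $\Lambda$ is invertible. Lemma 2(a,b), applied to $\Lambda^{-1}\mathbf e_s$, and the triangle inequality give
$$\mathrm{sp}(\Lambda^{-1}\phi)\le\tau\,\mu|\phi|,\qquad\|\Lambda^{-1}\phi\|\le\sqrt2\,\tau\,\mu|\phi|.\tag{2}$$

We pass from $\Lambda$ to $\hat\Lambda$ by revealing the samples in random order. Put $N=\sum_sN_s$ and $\Lambda_0=\Lambda$. At each of $2N$ steps, independently draw a row $s$ with probability $N_s/N$. If it has an unrevealed sample, reveal the next one, $y$, and set
$$\Lambda_i=\Lambda_{i-1}-\mathbf e_sb^\top,\qquad b=(\mathbf e_y-P_s)/N_s .$$
Otherwise do nothing. Since $N_s\ge t/\tau$, a Chernoff bound gives $\Lambda_{2N}=\hat\Lambda$ except with probability $Se^{-t/(4\tau)}\le\delta/2$.

Track $v_i=\Lambda_i^{-1}\psi$ simultaneously for all $\psi\in\{\phi,\mathbf e_1,\dots,\mathbf e_S\}$. Freeze these processes once any of them has $\|v_i-v_0\|>\|v_0\|/4$.

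Before that time, $w=\Lambda_{i-1}^{-1}\mathbf e_s$ satisfies $\|w\|\le2\tau\mu(s)$ by (2). Hence $\sigma_s(w)\le2\sqrt{\tau\mu(s)}$ and $|b^\top w|\le2\tau/t\le1/2$. The Sherman–Morrison formula shows that $\Lambda_i$ is invertible and, with $v=v_{i-1}$,
$$v_i-v=\xi w,\qquad\xi=\frac{b^\top v}{1-b^\top w}=b^\top v+\frac{(b^\top v)(b^\top w)}{1-b^\top w}.$$
Given the past and the row $s$, the vector $b$ has mean zero. Therefore
$$|\mathbb E\xi|\le\frac{2\sigma_s(v)\sigma_s(w)}{N_s^2},\qquad\mathbb E\xi^2\le\frac{4\sigma_s^2(v)}{N_s^2},\qquad|\xi|\le\frac{2\|v\|}{N_s}.$$
Average over $s$, noting that exhausted rows contribute zero. Conditionally on the past, we obtain
$$\|\mathbb E[v_i-v]\|\le\frac{8\tau}{Nt}\sum_s\sqrt{\tau\mu(s)}\,\sigma_s(v)\le\frac{8\tau\sqrt S}{Nt}\|v\|,$$
$$\mathbb E\|v_i-v\|^2\le\frac{16\tau}{Nt}\|v\|^2,\qquad\|v_i-v\|\le\frac{4\tau}t\|v\| .$$
Because $\|v\|\le2\|v_0\|$, the accumulated drift is at most $32\tau\sqrt S\|v_0\|/t\le\|v_0\|/8$.

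For the centered part we use the Bernstein form of Pinelis (1994, Theorem 3.4). A Hilbert-space martingale starting at zero, with increments of norm at most $a$ and total conditional variance at most $V$, ever reaches norm $x$ with probability at most $2\exp(-x^2/(2V+2ax/3))$.

Our seminorm is the maximum of at most $S^2+1$ Hilbert seminorms: the variance term and the differences $|v(s)-v(s')|$. For each of them we may take $a=16\tau\|v_0\|/t$, $V=128\tau\|v_0\|^2/t$ and $x=\|v_0\|/8$. If $\|v_0\|=0$, the process is constant. A union bound over the seminorms and over $\psi$ shows that freezing has probability at most $\delta/2$. ∎

## Appendix D: Proof of Lemma 6

Let $t_0$ be the length of Step 1. Lemma 2(d) gives $\hat\mu\ge\mu$ with high probability. By Lemma 2(c), the expected number of visits to $s$ in $t_0$ rounds is at most $2t_0\mu(s)$ from any start. Markov's inequality and the strong Markov property show that this number exceeds $j\lceil4t_0\mu(s)\rceil$ with probability at most $2^{-j}$. Thus $\hat\mu\le\mathcal O(L)\mu$ with high probability.

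Each iteration then needs $\tilde{\mathcal O}(t\mu(s))$ visits to each state $s$. By Lemma 2(d), these arrive within $\tilde{\mathcal O}(t)$ rounds. For large $C$, the following all hold with probability at least $1-\delta$: the preceding events, accuracy of every quantum estimate, and the conclusion of Lemma 5 in every iteration. That lemma applies because the fresh samples are independent of $\phi_k$ and of the $N_s$.

Let $\omega_k$ be the vector of quantum estimation errors in iteration $k$, and put $a_k=\|\Lambda^{-1}\phi_k\|$. Then
$$\phi_{k+1}=(P-\hat P)v_k+\omega_k=\phi_k-\Lambda v_k+\omega_k .\tag{3}$$
Since $\tau\mu(s)\ge1$,
$$\mu|\omega_k|\le\frac1t\sum_s\sigma_s(v_k)\le\frac{\sqrt S}t\|v_k\| .$$
Lemma 5 gives $\|v_k\|\le5a_k/4$. Combined with (2) and (3), it also gives
$$a_{k+1}\le\frac{a_k}4+\frac{\sqrt2\,\tau\sqrt S}t\cdot\frac{5a_k}4\le\frac{a_k}2 .$$
As $a_0\le\sqrt2\tau$, we have $\|v_k\|\le2^{1-k}\tau$. Summing (3) yields
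$$r^\pi-\Lambda f=(P-\hat P)v_{K-1}-\sum_{k<K-1}\omega_k,$$
where $\hat P$ comes from the last iteration. Hence
$$\mu|r^\pi+Pf-f-f(z)|\le4\tau2^{-K}+4\tau\sqrt S/t\le\eta/2 .$$
The function inside the absolute value has $\mu$-mean $g^\pi-f(z)$. Replacing $f(z)$ by $g^\pi$ therefore at most doubles the bound. Finally, $\mu|f-Pf|\le2$, so (2) gives $\mathrm{sp}(f)\le2\tau$ and the output is not discarded. ∎

## Appendix E: Proof of Theorem 1

By (1), it suffices to bound the expected sum of gaps. Step 3 completes at most $T$ quantum estimates, so one is inaccurate with probability at most $1/T$. All later rounds cost at most $2H$ in expectation. We therefore stop counting at the first such error.

We repeatedly use
$$|\Delta_{g,f}-\Delta_{g',f'}|\le|g-g'|+\mathrm{sp}(f-f').$$
It shows that every $\ell_k$ is a valid lower bound on $\Delta_{g_k,f_k}$. When the condition in Step 4 holds, Lemma 2(e) gives $|\Delta_{g_k,f_k}-\Delta|\le12\tau\epsilon_k$. By induction, no zero-gap pair is ever deactivated.

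**Good epochs.** Call an epoch *good* if its row estimates meet their tolerance. In that case $|(\hat P_{s,a}-P_{s,a})f|\le\zeta_kH/2$ whenever $\mathrm{sp}(f)\le H$. Since $(g^*,h^*)$ is feasible in Step 1, the optimal value there is at most $\zeta_kH/2$. Lemma 2(e) thus applies with $\eta=\zeta_kH$. On active pairs, each of
$$|g_k-g^*|+\mathrm{sp}(f_k-h^*),\qquad|\hat\Delta_k-\Delta|,\qquad\Delta(s,\pi_k(s))\tag{4}$$
is at most $\epsilon_k/M$.

A tested pair consequently has $\ell_k\ge\frac34\Delta-4\epsilon_k$, and an untested one has $\ell_k\ge(\Delta-\epsilon_k)/2$. Also $u_k(s,\pi_k(s))\le4\epsilon_k$. So Step 4 is executed and removes every pair with $\Delta>32\tau\epsilon_k$.

Let $X_k$ be the sum of $\Delta/\epsilon_k$ over the pairs active at the start of epoch $k$, or zero if that epoch is not reached. Once a pair's term exceeds $32\tau$, it doubles in each epoch but survives with probability at most $1/M\le1/4$. Therefore
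$$\mathbb E\sum_kX_k=\mathcal O(SA\tau).\tag{5}$$
Earning a credit takes at most $2\tau$ rounds in expectation, so it costs at most $2\tau\epsilon_kX_k$. We split the total cost into four parts.

**Guessing.** Estimate each transition probability by Lemma 1, with $n=\lceil2\sqrt S/\zeta_k\rceil$ and failure probability $1/(MS^2A)$. Since $\sum_x\sqrt{P_{s,a}(x)}\le\sqrt S$, each row has $\ell_1$ error at most $\zeta_k/2$. Passing to the nearest distribution at most doubles this error. The step uses $\mathcal O(S^{5/2}A\zeta_k^{-1}\log M)$ credits. By (5), its total cost is
$$\mathcal O(S^{7/2}A^2M\tau^3H\log M)=\mathcal O((SA\tau)^7).$$

**Checking in bad epochs.** By Lemma 4, Step 3 requests $\mathcal O(SAH\epsilon_k^{-1}\log T)$ credits. An epoch is bad with conditional probability at most $1/M$. By (5), the total cost is $\mathcal O((SA\tau)^2H\log T/M)=\mathcal O(H\log T)$.

**Travel for checks in good epochs.** By (4), a round under $\pi_k$ costs at most $\sum_{s,a}\Delta\,\mathbf 1[\Delta\le\epsilon_k/M]$. For each pair,
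$$\sum_k(\Delta/\epsilon_k)\mathbf 1[\Delta\le\epsilon_k/M]\le2/M .$$
The total cost is thus $\mathcal O(S^2A^2\tau H\log T/M)=\mathcal O(H\log T)$.

**Tested actions in good epochs.** Fix a pair with $\Delta>0$ and put $\sigma=\sigma_{s,a}(h^*)$. By (4), its tests have $\eta\ge\max\{\epsilon_k,\Delta/9\}$ and $\sigma_{s,a}(f_k)\le\sigma+\epsilon_k$. Each therefore costs $\mathcal O(\Delta(\sigma/\eta+\sqrt{H/\eta})\log T)$. Summing geometrically over epochs with $26\epsilon_k>\Delta$ gives $\mathcal O((\sigma+\sqrt{H\Delta})\log T)$.

A test in a good epoch $j$ with $26\epsilon_j\le\Delta$ obeys the same bound, and there is at most one such test. Indeed, in any later good epoch $k$ we have $a\ne\pi_k(s)$ by (4), and Step 2 gives
$$\ell_k\ge\tfrac34\Delta-6\epsilon_j\ge(\Delta+\epsilon_j)/2\ge\hat\Delta_k/2 .$$

Altogether $\mathcal R_T=\mathcal O((\Sigma+H)\log T+(SA\tau)^7)$. Lemma 3 and $H\le W$ finish the proof. ∎

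## Appendix F: Proof of Theorem 2

We show inductively that, barring failures, each stage starts with $g^*-g^\pi\le\epsilon$. Put $\eta=\epsilon/(8\kappa^2)$, let $t$ be the length of Step 2, and define
$$b(s,a)=r(s,a)+P_{s,a}f-f(s)-g^\pi,\qquad\rho(s)=b(s,\pi(s)),$$
$$\gamma(s,a)=\max_{a'}b(s,a')-b(s,a),\qquad\beta(s)=\gamma(s,\pi(s)),\qquad\bar\gamma(s)=\max_a\gamma(s,a).$$
Stationarity, Lemma 6 and the mismatch bound give, for every policy $\pi'$,
$$g^{\pi'}-g^\pi=\mu^{\pi'}\big(\rho+\beta-\gamma(\cdot,\pi')\big),\qquad\mu^{\pi'}|\rho|\le\kappa\eta\le1.\tag{6}$$

**Variance budget.** For a policy with $\gamma(\cdot,\pi')=0$, (6) gives $\mu^{\pi'}\beta\le2$. Hence $\mu^{\pi'}\beta\le2\kappa$ for every policy. Since $P^{\pi'}f-f\le1+\beta+|\rho|$, both $\mu^{\pi'}(P^{\pi'}f-f)_+$ and $\mu^{\pi'}\gamma(\cdot,\pi')$ are at most $4\kappa$. As in Lemma 3,
$$\sum_s\max_a\sigma^2_{s,a}(f)\le16\kappa\tau^2,\qquad\sum_s\bar\gamma(s)\le4\kappa\tau .$$
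Put $c_{s,a}=(\sigma_{s,a}(f)+\sqrt{\tau\bar\gamma(s)})\log(1/\delta)$. Cauchy–Schwarz gives
$$B:=\sum_{s,a}c_{s,a}=\mathcal O(\sqrt\kappa\,\tau\sqrt SA\log(1/\delta)).$$

**Elimination.** With accurate estimates, a maximizer of $b(s,\cdot)$ always survives, and every action alive during level $l$ has $\gamma\le8\alpha_l$. Let $n_l(s,a)$ count the plays of $(s,a)$ through level $l$. Lemma 4 and a geometric sum give
$$\min\{8\alpha_l,\bar\gamma(s)\}\,n_l(s,a)=\mathcal O(c_{s,a}).\tag{7}$$
Taking $l$ to be each action's last level shows that the sum of $\gamma$ over Step 2 is $\mathcal O(B)$.

Now take $l$ to be the last level reached at $s$, and sum (7) over actions and states. The new policy $\pi^+$ satisfies $\sum_sN(s)\gamma(s,\pi^+(s))=\mathcal O(B)$, where $N(s)$ counts visits during Step 2. Except with probability $\delta$, Lemma 2(d) gives $N(s)\ge t\mu^{\pi^+}(s)/(8\kappa)$ for all $s$. The choice of $t$ then ensures $\mu^{\pi^+}\gamma(\cdot,\pi^+)\le\epsilon/(4\kappa)$.

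**Progress.** Applying (6) to an optimal policy and using the mismatch bound gives $\mu^{\pi^+}\beta\ge(g^*-g^\pi)/\kappa-\eta$. Applying (6) to $\pi^+$ now yields
$$g^*-g^{\pi^+}\le\Big(1-\frac1\kappa\Big)\epsilon+2\kappa\eta+\frac\epsilon{4\kappa}=\Big(1-\frac1{2\kappa}\Big)\epsilon .$$

**Regret.** The bias of $\pi$ has span at most $\tau$ by Lemma 2(a). Step 1 therefore costs at most $\tau+\epsilon\,\tilde{\mathcal O}(\tau\sqrt S/\eta)=\tilde{\mathcal O}(\kappa^2\tau\sqrt S)$.

In Step 2 we have $b\ge-|\rho|-\gamma$. Telescoping $f$ and using Lemma 2(c) bounds its expected regret by
$$t\epsilon+(t+\tau)\kappa\eta+\mathcal O(B)+2\tau=\tilde{\mathcal O}(\kappa^{5/2}\tau\sqrt SA).$$
Since $t\ge1/\epsilon$, there are $\mathcal O(\kappa\log T)$ stages. A stage cut short by the horizon obeys the same bounds. Failures have total probability $\mathcal O(T\delta)$ and contribute $\mathcal O(\tau T^2\delta)=\mathcal O(1)$. ∎

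## Appendix G: Proof of Theorem 3

**The instances.** Put
$$\tau'=\min\{\tau,SH\},\qquad D=\frac H{36},\qquad m=\frac{\tau'}{36S},\qquad\theta=\frac14\sqrt{\frac mD}.$$
Then $1\le m\le D$ and $H\le\tau'\le W$. Also $A/\theta=4W/\tau'$, so $mA/\theta=W/(9S)$.

The states are a *hub*, a *trap* and $S-2$ *stations*. The reward is $0$ in the trap and $1$ elsewhere.

- From the hub, move to a uniformly random station with probability $1/m$, and otherwise stay.
- From station $i$ under action $a$, move to the trap with probability $p_{i,a}=\sin^2x_{i,a}$, and otherwise to the hub.
- From the trap, move to the hub with probability $1/D$, and otherwise stay.

All angles lie in $[\theta,4\theta]$, so $m/(17D)\le p_{i,a}\le m/D$. The oracle $U_{i,a}$ is a fixed unitary sending $|0\rangle$ to $|\text{hub}\rangle$, followed by rotation through $x_{i,a}$ in the hub–trap plane. The other oracles are fixed.

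A cycle consisting of a stay at the hub, a station and a possible stay in the trap has mean length at most $3m$. From the hub, a given station is therefore reached in expected time at most $3mS$, and the trap in at most $(m+1)17D/m\le34D$. The hub is reached in expected time at most $2D$ from any other state and $3D$ from itself. Assumption 1 thus holds with $\tau'$.

For a policy with average trap probability $\bar p$, the stationary masses of the hub, each station and the trap are proportional to $m$, $1/(S-2)$ and $\bar pD\in[m/17,m]$. Hence the mismatch is at most $34$ and $g^*\ge1/2$.

The optimality equation gives $h^*(\text{hub})-h^*(\text{trap})=g^*D$, $\mathrm{sp}(h^*)\le D+1\le H$, and
$$\Delta(i,a)=g^*D\big(p_{i,a}-\min_{a'}p_{i,a'}\big).$$
Since $\sin^2x-\sin^2y=\sin(x+y)\sin(x-y)$, an action whose angle exceeds the smallest at its station by at least $\theta$ has gap at least $g^*D\sin^2\theta\ge m/34$.

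**The prior.** Choose the stations independently. Action 1 always has angle $3\theta$. With probability $1/2$ the station is *plain*, and all other angles are $4\theta$. Otherwise one uniformly chosen action $a\ne1$ has its angle changed to a uniform point of $[\theta,2\theta]$.

Put $y=T/W$, $k=\lfloor\frac18\log y\rfloor\ge1$ and $d=\lfloor k/(131\theta)\rfloor$. Fix a station $i$ and condition on all the others. For $a\ne1$, let $F_a(x)$ be the probability that $(i,a)$ is played at most $d$ times when $x_{i,a}=x$ and the station is otherwise plain.

**Interpolation.** The interaction is defined for every real $x$. Along any classical transcript, each transition from $(i,a)$ and each call to $U_{i,a}^{\pm1}$ raises the trigonometric degree of the agent's unnormalized density matrix by at most two. Other operations do not depend on $x$. Thus $F_a$ is a trigonometric polynomial of degree at most $4d$ with values in $[0,1]$. Bernstein's derivative inequality gives $|F_a^{(k)}|\le(4d)^k$.

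Let $\bar F_a$ be the average of $F_a$ on $[\theta,2\theta]$. On at least half of this interval, $F_a\le2\bar F_a$. Choose nodes $x_1<\dots<x_k$ in that subset, with consecutive distances at least $\theta/(2k)$. Lagrange interpolation at $4\theta$ gives
$$F_a(4\theta)\le2\bar F_a\sum_{j=1}^k\frac{(6k)^{k-1}}{(j-1)!(k-j)!}+\frac{(12d\theta)^k}{k!}\le33^k\bar F_a+\frac14 .\tag{8}$$
Here we used $k!\ge(k/e)^k$ and the fact that the sum equals $12^{k-1}k^k/k!$.

**Regret at one station.** At least one of two cases holds.

*Case 1: at least half of the actions $a\ne1$ have $F_a(4\theta)\le1/2$.* When the station is plain, its expected sum of gaps is at least
$$\frac m{34}\cdot\frac{A-1}2\cdot\frac{d+1}2=\Omega(mAk/\theta)=\Omega\big((W/S)\log y\big).$$

*Case 2: at least half have $F_a(4\theta)>1/2$.* For these actions, (8) gives $\bar F_a\ge33^{-k}/4\ge y^{-1/2}/4$. With prior probability at least $1/4$, one of them is the changed action. Every other action at the station then has gap at least $m/34$.

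By Lemma 2(d) with $\tau'$, the station receives at least $V=T/(8\tau')=yA/(32\theta)$ visits, except with probability at most $2e^{-y/4}$. Since $d\le V/2$, its expected sum of gaps is at least
$$\frac14\cdot\frac m{34}\cdot\frac V2\Big(\frac{y^{-1/2}}4-2e^{-y/4}\Big)=\Omega\big((W/S)\sqrt y\big)$$
once $y$ exceeds an absolute constant.

In either case the station contributes $\Omega((W/S)\log y)$ under the prior. Sum over the $S-2\ge S/3$ stations. The boundary term in (1) has absolute value at most $H\le W$ and is absorbed when $y\ge C$. The prior-averaged regret is therefore $\Omega(W\log y)$, and some instance attains at least this value. ∎
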